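# PCS – Paused Clock Scheduling and the Price of Seamless Workflows

Claude

*Autonomous unpublished manuscript*

## Abstract

A workflow on a batch-scheduled cluster can keep one large allocation and pay for idle cores, or queue once per stage and pay in time. Proactive submission aims to avoid both costs, and has worked well for individual users. We determine how much load a cluster can carry when it must deliver this outcome to every workflow.

Suppose that each stage uses at most a fraction $\omega$ of the cores, and that each workflow has at most $s$ stages and may wait between them for at most a fraction $\varepsilon$ of its runtime. Put $\delta=\max(\varepsilon,1/s)$. For fixed $\omega$, the utilization that can be guaranteed is $\Theta(\delta^{1/B})$, where $B=\lceil1/\omega\rceil-1$. For small $\omega$, it solves $U-1-\ln U=\omega\ln(1/\delta)$ up to an explicit error. These limits bind even a scheduler that knows the future and runs copies of a single workflow.

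The matching schedules rest on Paused Clock Scheduling (PCS), which submits stages late and makes no predictions. Under Poisson arrivals from any distribution of workflows, at a fixed load below $1/(1+\varepsilon)$, PCS holds no idle cores and finishes a workflow within $1+\varepsilon$ times its runtime, except with probability exponentially small in $1/\omega$.

## 1 INTRODUCTION

Much of computational science runs as workflows, which are chains of stages with very different needs. A parallel simulation may be followed by a sequential reduction and then by another parallel stage. High Performance Computing (HPC) centres, however, grant allocations of fixed size. The *Big Job* strategy reserves the peak number of cores throughout and leaves many of them idle. The *Per-Stage* strategy requests only what each stage needs, and returns to the queue every time.

Souza et al. [1] proposed the Adaptive Scheduling Algorithm (ASA) to obtain the makespan of the first strategy at the cost of the second. ASA learns queue waiting times and submits each stage early, so that its allocation arrives as the previous stage ends. On two supercomputers it came close to this goal.

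Those experiments concern one user among many who still wait. They leave open whether the goal can be met for everybody. If every workflow must receive its cores when it needs them, the centre loses its freedom to fill gaps, and it may have to keep part of the machine empty.

In this paper we determine how large that part is. We call an execution *seamless* if its waits between stages are small compared with its runtime. We prove matching upper and lower bounds on the utilization at which all workflows can be seamless (Theorem 1). They show that even perfect prediction cannot remove the tradeoff between waiting and idle cores.

We also introduce PCS, a submission rule for an ordinary first-come-first-served (FCFS) queue. It needs to know only whether the queue is empty. For large clusters it reaches the optimal load threshold online, with no assumption on the distribution of stage durations (Theorem 2).

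## 2 Background and Related Work

### 2.1 Related Work

E-HPC [2] resizes allocations between stages, and Zhang et al. [3] overlap queue waits with earlier stages. ASA adds a learner, whose analysis concerns one user's estimation loss and takes the queue as given. Workflow-aware schedulers [4] and schedulers for evolving jobs [5] pursue the same goal from the centre's side. We know of no tight utilization bound for this goal.

When waits are unrestricted, list scheduling is nearly optimal for narrow stages [6]. Our use of random starting times follows Leighton, Maggs and Rao [7] and Shmoys, Stein and Wein [8], who minimize the length of the whole schedule. No-wait constraints have been studied for job shops [9], and fixed demand profiles for jobs with growing memory use [10].

Exponents of the form $1/B$ are known from wormhole routing [11] and column-sparse packing [12]. Our schedule for the case $\delta=1/s$ is a standard alteration argument of the kind used in [12]. The new parts are the guarantees that do not depend on the number of stages, and the matching limits. Jobs that oscillate at widely separated frequencies were used for lower bounds in [13, 14], and we use that idea as well.

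The function $U-1-\ln U$ is the Poisson exponent familiar from statistical multiplexing [15]. For single-stage jobs in $K$ classes with exponential durations, Wang, Xie and Harchol-Balter [16] bound the probability of queueing at load $u$ by $(3K\sqrt\omega+\omega)/(1-u)$. Hong and Wang [17] give sharp bounds on mean waits in that setting. Theorem 2 covers any number of stages, with arbitrary dependence among the widths and durations within a workflow.

The clock in PCS is that of Virtual Time CSMA, due to Molle and Kleinrock [18]. A clock that pauses while running jobs continue also appears in recent work on moldable jobs [19]. Our addition is the convexity inequality of Lemma 1, which bounds the pauses in every window.

### 2.2 Scheduling Tradeoffs for a Whole Cluster

The cluster has $m$ cores. Workflow $j$ is a finite sequence of stages. Stage $i$ has a duration $t_{ji}>0$ and needs a positive whole number of cores. Its *width* $w_{ji}$ is that number divided by $m$. All widths are at most $\omega<1$. The *runtime* and the *area* of the workflow are
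$$L_j=\sum_i t_{ji},\qquad A_j=\sum_i w_{ji}t_{ji}.$$
Thus $mA_j$ is its Per-Stage cost in core-hours.

A *schedule* runs the stages of each workflow in order, never interrupts a stage, and keeps the total running width at most 1. The *perceived wait* $P_j$ is the total time between consecutive stages of workflow $j$. The workflow is *$\varepsilon$-seamless* if $P_j\le\varepsilon L_j$, and a schedule is $\varepsilon$-seamless if all its workflows are.

A *batch* is a finite set of workflows available at time 0. Write $A=\sum_jA_j$ and $L=\max_jL_j$. The *utilization* of a schedule is $A$ divided by its length.

Big Job has no perceived waits, but its utilization can be arbitrarily small, even with two stages. Per-Stage submission to an FCFS queue finishes by time $A/(1-\omega)+L$, because more than $1-\omega$ of the machine is busy whenever the last workflow waits. It gives no useful bound on $P_j/L_j$.

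### 2.3 Challenge: Stages on Many Time Scales

Independent random starting times make overload unlikely at any given instant. However, one long stage can overlap arbitrarily many short ones, so overload at some point during its execution may be nearly certain. A union bound pays for the number of stages. Letting each blocked workflow fall behind separately destroys the independence of the starting times.

Proving a limit has the opposite difficulty. A scheduler that knows the future can interleave the peaks of different workflows, so calculations for random traffic do not constrain it.

## 3 PCS: Paused Clock Scheduling

### 3.1 Architecture

PCS uses one FCFS queue, whose first request starts as soon as enough cores are free. All workflows read a common *virtual clock* $V(t)$, with $V(0)=0$. For a parameter $\eta\ge0$, the clock runs at rate

- $0$ while the queue is nonempty, which we call a *pause*;
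- $1+\eta$ while the queue is empty and $V(t)<t$;
- $1$ while the queue is empty and $V(t)=t$.

Thus $V(t)\le t$. Let $\tau(v)$ be the first time at which the clock shows $v$.

### 3.2 Algorithm

Workflow $j$ has a planned start $a_j\ge0$. Its stage $i$ has the *planned interval* $[\alpha_{ji},\alpha_{j,i+1})$, where
$$\alpha_{j1}=a_j,\qquad \alpha_{j,i+1}=\alpha_{ji}+(1+\eta)t_{ji}.$$

> **Algorithm 1: PCS, as run by workflow $j$**
>
> For $i=1,2,\dots$:
> 1. Wait until $V$ reaches $\alpha_{ji}$.
> 2. Submit stage $i$, requesting exactly its width.
> 3. When it ends, observe $t_{ji}$ and compute $\alpha_{j,i+1}$.

The clock cannot move while a request is queued, so stage $i$ starts while $V=\alpha_{ji}$. The clock then needs at least $t_{ji}$ units of real time to reach $\alpha_{j,i+1}$. Each stage therefore ends by the time its successor is due, and the whole workflow runs within
$$[\tau(a_j),\ \tau(a_j+(1+\eta)L_j)].\tag{1}$$
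No duration is needed in advance.

The *planned load* $S(v)$ is the total width of the stages whose planned intervals contain $v$. It may exceed 1. A pause postpones all future submissions equally, which preserves their relative positions, while the running stages continue to drain. This yields the following deterministic inequality.

Call $g:[0,\infty)\to[0,\infty)$ *admissible* if it is convex and nondecreasing, with $g(0)=0$ and $g(1-\omega)>0$.

**Lemma 1.** *Suppose that the pauses in $[t_0,t_1]$ last at least $x$ in total. Let $a=V(t_0)$, $b\ge V(t_1)$ and $y=(1+\eta)x$. Then every admissible $g$ satisfies*
$$y\,g(1-\omega)\le\int_a^{b+y}g(S(v))\,dv .$$

The number of stages and the ratios between their durations do not appear.

## 4 EVALUATION

Our evaluation is analytical. Appendix A proves the guarantees, and Appendix B proves the limits.

### 4.1 Metrics

Let $\varepsilon\in[0,1]$ and $s\in\{1,2,\dots,\infty\}$. Write $\mathrm{OPT}_\varepsilon$ for the least length of an $\varepsilon$-seamless schedule of a batch. The *seamless capacity* is the utilization that can be guaranteed for all long batches:
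$$U^*=\inf_{m\ge1/\omega}\ \lim_{K\to\infty}\ \inf\frac{A}{\mathrm{OPT}_\varepsilon}.$$
The inner infimum ranges over batches on $m$ cores with $A\ge KL$, widths at most $\omega$, and at most $s$ stages per workflow. Put
$$\delta=\max(\varepsilon,1/s),\qquad B=\lceil1/\omega\rceil-1,\qquad\gamma=1-B\omega>0,$$
and for $0<u\le1$ put
$$\theta(u)=u-1-\ln u,\qquad\kappa(u)=u^{-2}e^{-\theta(u)/\omega}.$$
The function $\theta$ decreases from $\infty$ to $0$.

### 4.2 Utilization Results

**Theorem 1.** *Let $0<\omega<1$ and $\delta>0$.*

*(a) The seamless capacity satisfies*
$$\frac\omega3\Big(\frac{\gamma\delta}6\Big)^{1/B}\le U^*\le36(B+1)^2\,\delta^{1/B}.$$

*(b) There are absolute constants $C,\omega_0>0$ such that, for $\omega\le\omega_0$,*
$$\Big|\theta(U^*)-\omega\ln\frac1\delta\Big|\le C\omega\Big(\ln\frac1\omega+\omega\ln\frac1\delta\Big).$$

*(c) Let $s=\infty$, and let $\Pi$ be Poisson with mean $\rho$. If $\mathbb E(\Pi-B-1)^+>\varepsilon\rho$, then $U^*\le\rho/(B+1)$.*

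*The upper bounds on $U^*$ in (a) and (b) hold for batches of identical workflows.*

By (a), the capacity has order $\delta$ when a stage may use half of the machine, and order $\delta^{1/3}$ when it may use a quarter. Letting $\delta\to0$ shows that zero waiting with unboundedly many stages has capacity zero.

Part (b) is sharp for large clusters. If $\omega\to0$ and $\omega\ln(1/\delta)\to c<\infty$, then $U^*$ tends to the root of $\theta(U)=c$. If $\ln(1/\omega)\ll\ln(1/\delta)\ll1/\omega$, the reserve that must be kept is
$$1-U^*\sim\sqrt{2\omega\ln(1/\delta)}.$$

Part (c) gives numbers at ordinary parameter values. For $\omega=1/10$ and $\rho=6$ we have $\mathbb E(\Pi-10)^+>0.07$. So if stages may use a tenth of the machine, no scheduler can guarantee perceived waits of 1% at more than 60% utilization.

### 4.3 Makespan Results

The batch schedules of Theorem 1 are computed offline, with unlucky workflows deferred to later rounds. The next result is fully online, and it also counts the wait before the first stage.

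**Theorem 2.** *Let workflows arrive to an empty cluster as a Poisson process, drawn independently from any distribution with widths at most $\omega$. Let the load $u$ be the arrival rate times the mean area. Suppose that $\varepsilon>0$ and $u'=(1+\varepsilon)u<1$. Run PCS with $\eta=\varepsilon$ and with $a_j$ equal to the arrival time.*

*Then any given workflow of runtime $\ell$ and widths at most $\omega$, added at any given time $a$, finishes by time $a+(1+\varepsilon)\ell$ with probability at least*
$$1-\frac{2(1+\varepsilon)}{\varepsilon}\,\kappa(u').$$

For example, the HPC2n system in [1] has 16,856 cores, and the largest stage tested there used 112. Suppose that all stages on such a machine are that small, so that $\omega=1/150$ applies. At load $2/3$, a workflow's makespan is within 2% of its runtime with probability above $0.98$, and it pays exactly its Per-Stage cost.

## 5 DISCUSSION

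**Reach of the limits.** Early submission, cancellation and the holding of idle cores all produce schedules in the sense of Section 2.2, once unused allocations are disregarded. Theorem 1 therefore applies to ASA with any predictor. This is consistent with the experiments of [1], where the other users were not promised seamless execution.

The constructions in Appendices B.1 and B.2 bound the rate of seamless copies, however the remaining copies are treated. This shows that the load threshold in Theorem 2 is optimal. Let $\omega\to0$ and $\omega\ln(1/\varepsilon)\to c>0$. If $\theta(u)>c$, the failure probability of PCS tends to zero. If $\theta(u)<c$, Poisson arrivals of the workflow in Appendix B.2 force every scheduler to fail on a positive fraction of them.

**Graphs and several resources.** Lemma 1 holds for any plan that respects precedence. Theorem 2 therefore extends to task graphs whose earliest-start plan has total width at most $\omega$, with $\ell$ the length of the critical path. With $d$ resource types, we add the $d$ potentials in the proof of Lemma 1. None increases, and during a pause the potential of a blocking resource decreases. The failure bound is then multiplied by $d$, with $u$ the largest load.

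**What remains open.** The constants in Theorem 1(a) do not match. When $\delta$ is at least a fixed power of $\omega$, part (b) gives $1-U^*=O(\sqrt{\omega\ln(1/\omega)})$ but does not determine the exact order. The limits are worst-case, and particular workloads may do better. Finally, PCS requires all users to follow the clock, or the centre to enforce it.

## 6 CONCLUSIONS

Seamless execution at Per-Stage cost can be offered to every workflow, provided that the cluster keeps a reserve. We have determined the resulting capacity up to constant factors for every fixed stage width, and sharply for large clusters. In the latter regime, a paused clock without predictions reaches the same worst-case load threshold as a scheduler that knows the future.

## A Guarantees of PCS

### A.1 Proof of Lemma 1

By decreasing $t_1$, assume that the pauses last exactly $x$. For a real time $t$ and $v\ge V(t)$, define:

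- $R_t(v)$, the total width of the running stages whose remaining duration $r$ satisfies $V(t)+(1+\eta)r>v$;
- $F_t(v)$, the total width of all stages not yet started whose planned intervals contain $v$.

When a stage starts, the clock shows the left end of its planned interval. Its contribution therefore passes unchanged from $F$ to $R$. Afterwards $V(t)+(1+\eta)r$ never increases. Hence $R_t(v)+F_t(v)$ is nonincreasing in $t$ and is at most $S(v)$.

Let $c(t)$ be $b$ plus $1+\eta$ times the pause time in $[t,t_1]$. Then $c$ is nonincreasing, $c(t_0)=b+y$, and $c(t)\ge V(t)$. The potential
$$\Psi(t)=\int_{V(t)}^{c(t)}g\big(R_t(v)+F_t(v)\big)\,dv$$
is nonnegative and nonincreasing, and $\Psi(t_0)\le\int_a^{b+y}g(S)$.

Split the pauses into finitely many intervals inside which no stage starts or ends. Consider one of them, of length $d$, and put $z=(1+\eta)d$. Across it, $V$ and $F$ stay fixed, $c$ falls by $z$, and the function $R(\cdot)$ becomes $R(\cdot+z)$. Write
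$$\Psi=\int_V^c g(R)+\int_V^c\big[g(R+F)-g(R)\big].$$

The second integrand is nonnegative and, by convexity, nondecreasing in $R$. So the second integral does not increase.

The first integral falls by exactly $\int_V^{V+z}g(R)$, with $R$ taken at the beginning of the interval. On $[V,V+z)$ this function equals the total running width, since no stage ends inside the interval. That width exceeds $1-\omega$, since the first queued request does not fit.

Thus $\Psi$ falls by at least $z\,g(1-\omega)$. The values of $z$ sum to $y$. ∎

### A.2 Two Load Estimates

**Lemma 2.** *Let $Z$ be a sum of independent $[0,\omega]$-valued variables with $\mathbb EZ\le u<1$, and put $\rho=u/\omega$.*

*(i) The function $g_1(x)=(x-(B-1)\omega)^+$ has $g_1(1-\omega)=\gamma$, and for $z\in[0,\omega]$,*
$$\mathbb Eg_1(z+Z)\le\omega\rho^B+z\rho^{B-1}.$$

*(ii) If $\kappa(u)\le1$, then $g_2(x)=u^{-x/\omega}-1$ satisfies*
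$$\mathbb Eg_2(\omega+Z)\le\kappa(u)\,g_2(1-\omega).$$
*This also holds when $Z$ is the sum of a $[0,\omega]$-valued function over a Poisson process, with $\mathbb EZ\le u$.*

*Proof.* In convex order, a $[0,1]$-valued variable is dominated by the Bernoulli variable with the same mean, and that by the Poisson variable with the same mean. The order is preserved by independent sums [20]. So for nondecreasing convex functions we may replace $Z$ by $\omega\Pi$, where $\Pi$ is Poisson with mean $\rho$.

For (i), note that
$$g_1(z+\omega\Pi)=\omega(\Pi-B+1)^++z\mathbf 1\{\Pi\ge B-1\}\le\omega\binom\Pi B+z\binom\Pi{B-1},$$
and that $\mathbb E\binom\Pi i=\rho^i/i!$.

For (ii), we have $\mathbb Eu^{-Z/\omega}\le e^{(1-u)/\omega}$. For a Poisson process, the same bound follows from Campbell's formula and the inequality $u^{-x/\omega}-1\le(x/\omega)(1/u-1)$ on $[0,\omega]$. Hence
$$\frac{\mathbb Eg_2(\omega+Z)}{g_2(1-\omega)}\le\frac{u^{-1}e^{(1-u)/\omega}-1}{u^{1-1/\omega}-1}.$$
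Without the two terms $-1$, this fraction equals $\kappa(u)\le1$. Subtracting them cannot increase it. ∎

### A.3 Scheduling a Batch

Fix $u\in(0,1)$ and an admissible $g$. Let $\bar g(z)$ be the supremum of $\mathbb Eg(z+Z)/g(1-\omega)$ over the independent sums $Z$ of Lemma 2. Let $f_j(x)$ be the width of workflow $j$ after $x$ units of runtime, and zero outside $[0,L_j)$.

**Lemma 3.** *Suppose that $\varphi\le1/2$ and that every workflow of a batch has at most $s$ stages and satisfies*
$$\int_0^{(1+\varepsilon)L_j}\bar g(f_j(x))\,dx\le\varphi\delta L_j.\tag{2}$$
*Then*
$$\mathrm{OPT}_\varepsilon\le\frac{1+\varphi}{1-\varphi}\cdot\frac Au+O\big(L\ln(2+mA/L)\big).$$

*Proof.* Since $\bar g$ is nondecreasing, (2) gives $\bar g(0)\le\varphi\delta$.

We work in rounds. If the remaining workflows have area $A'$, put $T=A'/u$ and draw their $a_j$ independently and uniformly from $[0,T]$. Take $\eta=0$, so that $S(v)=\sum_jf_j(v-a_j)$. Each term has mean at most $A_j/T$. Thus $S(v)$ is a sum as in Lemma 2. So is $S_{-j}(v)$, the sum without workflow $j$, which is independent of $a_j$.

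*Case $\delta=\varepsilon$.* Simulate PCS, and delete the workflows with $P_j>\varepsilon L_j$, leaving the others in place. By (1) and Lemma 1, a deleted workflow has
$$\int_{a_j}^{a_j+(1+\varepsilon)L_j}\frac{g(S(v))}{g(1-\omega)}\,dv\ge\varepsilon L_j .$$
Given $a_j$, the left side has mean at most $\varphi\varepsilon L_j$ by (2). So $j$ is deleted with probability at most $\varphi$. Also $g(S)$ vanishes beyond $T+L$, so Lemma 1 bounds the expected total pause by $\bar g(0)(T+L)\le\varphi(T+L)$.

*Case $\delta=1/s$.* Delete $j$ if $S_{-j}>1-\omega$ at the planned start of any of its stages. This has probability at most $s\bar g(0)\le\varphi$. Run the other workflows exactly as planned. The load rises only when a stage starts, and it is then at most 1. This gives a feasible schedule with no waits, of length at most $T+L$.

In both cases a round has expected length at most $(1+\varphi)(A'/u+L)$. Repeat on the deleted workflows until their area is at most $L/m$. Their total runtime is then at most $L$, and we run them one at a time.

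The expected area entering round $r=0,1,\dots$ is at most $\varphi^rA$. The expected number of rounds is therefore at most
$$\sum_{r\ge0}\min(1,2^{-r}mA/L)=O(\ln(2+mA/L)).$$
Summing over rounds gives the bound in expectation, and hence for some outcome. ∎

For fixed $m$, the additive term is $o(A)$ as $A/L\to\infty$.

**The lower bound in Theorem 1(a).** Take $g=g_1$, $\rho=(\gamma\delta/6)^{1/B}$ and $u=\omega\rho$. Run the workflows with $A_j>uL_j$ one at a time, which has utilization at least $u$. For any other workflow, the left side of (2) is at most
$$\frac{2L_j\omega\rho^B+A_j\rho^{B-1}}\gamma\le\frac{3\omega\rho^BL_j}\gamma\le\frac{\delta L_j}2 .$$
Lemma 3 with $\varphi=1/2$ gives $U^*\ge u/3$. ∎

**The upper bound on $\theta(U^*)$ in Theorem 1(b).** The definition of $\theta$ gives
$$\theta(cu)\le\theta(u)+\ln(1/c)\qquad(0<c\le1).\tag{3}$$
Let $\omega\le1/4$ and $\Lambda=\ln(1/\delta)$. Define $u$ by
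$$\theta(u)=\frac{\Lambda+\ln(2/\omega)+2}{1/\omega-2}.$$
Since $\ln(1/u)\le\theta(u)+1$, we get $\kappa(u)\le\omega\delta/2$. So (2) holds with $g=g_2$ and $\varphi=\omega$, and $U^*\ge u(1-\omega)/(1+\omega)$. By (3),
$$\theta(U^*)\le\omega\Lambda+O\big(\omega^2\Lambda+\omega\ln(1/\omega)\big).\qquad∎$$

### A.4 Proof of Theorem 2

We may assume $\kappa(u')\le1$. Extend the arrival process to the whole real line, and let $S^\circ$ be its planned load without the added workflow. The process $S^\circ$ is stationary with mean $u'$, and $S\le\omega+S^\circ$. Define $g_2$ using $u'$, and put
$$G(v)=\frac{g_2(\omega+S^\circ(v))}{g_2(1-\omega)}.$$
By Lemma 2, $\mathbb EG(v)\le\kappa(u')$.

Let $b=a+(1+\varepsilon)\ell$. By (1), the workflow can be late only if $\tau(b)>b$. In that case let $t_0$ be the last time before $\tau(b)$ with $V(t_0)=t_0$. Note that $t_0<b$.

Between $t_0$ and $\tau(b)$, the clock is either paused or running at rate $1+\varepsilon$. If the pauses there total $x$, then
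$$x+\frac{b-t_0}{1+\varepsilon}=\tau(b)-t_0>b-t_0.$$
Thus $y=(1+\varepsilon)x>\varepsilon(b-t_0)$. By Lemma 1, the average of $G$ over $[t_0,b+y]$ is at least
$$\frac y{b-t_0+y}>\frac\varepsilon{1+\varepsilon}.$$
So the average of $G$ exceeds $\varepsilon/(1+\varepsilon)$ on $[t_0,b]$ or on $[b,b+y]$.

The maximal ergodic inequality [21] states that a nonnegative measurable stationary process satisfies
$$\mathbb P\Big(\sup_{h>0}\frac1h\int_b^{b+h}G>z\Big)\le\frac{\mathbb EG(b)}z\qquad(z>0).$$
Applying it in both directions of time, with $z=\varepsilon/(1+\varepsilon)$, proves the theorem. ∎

## B Limits for Every Scheduler

Let $m$ be a large multiple of $B+1$. A *wide* stage has width $1/(B+1)\le\omega$, and a *narrow* stage uses one core. At most $B+1$ wide stages can run together, and then nothing else can run. Each batch below has $n$ workflows. We let $n\to\infty$ and then $m\to\infty$. The *progress* of a workflow is the runtime it has received so far.

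### B.1 The Upper Bound in Theorem 1(a)

Let $q=\lfloor(3\delta)^{-1/B}/3\rfloor$. If $q<2$, then $\delta^{1/B}>1/18$ and the bound is trivial. Otherwise $q\ge\delta^{-1/B}/18$. Put
$$Q_i=(3q)^{i-1}\quad(1\le i\le B),\qquad \ell=(3q)^B,\qquad D=\ell/q=3Q_B .$$
The workflow has three parts.

1. The *head* has length $\ell$. It is wide at progress $x$ if $(x\bmod Q_i)<Q_i/q$ for some $i$, and narrow otherwise. Its stages are the maximal intervals of constant width.
2. The *peak* is one wide stage of length $D$.
3. The *tail* is one narrow stage of length $\ell$.

Every wide stage of the head starts at an integer. So the number of stages and the runtime are both at most $3\ell\le1/\delta$. The workflow therefore has at most $s$ stages, and a seamless copy waits at most 1 in total. Its area is at most $\ell/q+3\ell/m$.

Suppose that a seamless copy has started, and has not begun its peak, throughout a time interval of length $3Q_i$. Its progress there is at least $3Q_i-1\ge2Q_i$. It therefore executes a complete segment $[kQ_i,kQ_i+Q_i/q)$, which lies inside one wide stage. So it is wide throughout a subinterval of length $Q_i/q$. For $i\ge2$, this length is $3Q_{i-1}$.

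Now suppose that $B+2$ seamless copies begin their peaks at times $z_1<\dots<z_{B+2}$, with consecutive gaps at least $D+1$ and with $z_{B+2}-z_1\le\ell$. Throughout $(z_2,z_2+D)$:

- copy 1 runs its tail;
- copy 2 runs its peak;
- the other $B$ copies have started and have not begun their peaks.

This interval has length $3Q_B$. Apply the preceding paragraph to those $B$ copies in turn, with $i=B,\dots,1$, each time inside the subinterval just found. We obtain a time at which $B+1$ wide stages and a tail all run, which is impossible.

By greedy selection, the peak starts of seamless copies in any interval of length $\ell$ are therefore covered by $B+1$ half-open intervals of length $D+1\le2D$. A half-open interval of length $D$ contains at most $B+1$ peak starts, since those peaks overlap. So an interval of length $\ell$ contains at most $2(B+1)^2$ of them.

Multiplying by the area of a copy and dividing by $\ell$ gives
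$$U^*\le2(B+1)^2/q\le36(B+1)^2\delta^{1/B}.\qquad∎$$

### B.2 The Lower Bound on $\theta(U^*)$ in Theorem 1(b)

Let $h=B+2$, which we may assume exceeds an absolute constant. Put $\Lambda=\ln(1/\delta)$ and
$$y=\Lambda-\ln(1+\Lambda)-15\ln h.$$
We show that $\theta(U^*)\ge(y-4)/h$. This suffices, because $1/\omega\le h\le1/\omega+2$ and $\ln(1+\Lambda)\le\ln(1/\omega)+\omega\Lambda$.

The claim is trivial if $y\le0$. Otherwise define $u\in(0,1)$ by $h\theta(u)=y$, and put
$$k=h^2,\qquad p=u/h,\qquad M=\lceil h^{10}(1+y)e^y\rceil,\qquad N=kM.$$
Since $y\le\Lambda$, we have $1/\delta\ge h^{15}(1+y)e^y\ge hkN/2$. Hence $N\le s$ and $\varepsilon N<1/(2k)$.

**A pattern whose shifts always collide.** We claim that there are bits $X_0,\dots,X_{N-1}$ with two properties:

- (P1) $\sum_iX_i\le(1+1/h)pN$.
- (P2) For all $o_1,\dots,o_k\in\{0,\dots,N-M\}$, not necessarily distinct, some $i\in\{0,\dots,M-1\}$ has $\sum_{l=1}^kX_{o_l+i}\ge h$.

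Draw the bits independently with mean $p$. We use $(1-1/h)^h\ge1/4$, $h!\le e\sqrt h\,(h/e)^h$, and $(1-p)^{k-h}\ge e^{-kp}$, the last of which holds because $p\le1/h$. These give
$$\mathbb P(\mathrm{Bin}(k,p)=h)\ge\frac{((k-h)p)^h}{h!}e^{-kp}\ge\frac{e^{-y}}{11\sqrt h}=:\pi .$$

Fix the offsets and $i$, and let $Y=\sum_lX_{o_l+i}$. By Jensen's inequality, $r$ times one bit dominates the sum of $r$ independent bits in convex order. So $Y$ dominates $\mathrm{Bin}(k,p)$ in that order. Since $Y\le k$,
$$\mathbb P(Y\ge h)\ge\frac{\mathbb E(Y-h+1)^+}k\ge\frac\pi k.$$

The offsets have at most $k^2$ differences. We can therefore choose at least $M/k^2$ values of $i$ whose index sets $\{o_l+i\}_l$ are disjoint, so that the corresponding events are independent. By a union bound over the offsets, (P2) fails with probability at most
$$N^ke^{-M\pi/k^3}\le\exp\Big(h^2(1+12\ln h+2y)-\frac{h^{7/2}(1+y)}{11}\Big)<\frac1{h+1}$$
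for large $h$, uniformly in $y$. By Markov's inequality, (P1) fails with probability at most $h/(h+1)$. This proves the claim.

**The workflow.** It has $N$ stages of length 1. Stage $i$ is wide if $X_i=1$, and narrow otherwise.

Suppose that $k$ seamless copies start at times $z_1,\dots,z_k$ within an interval of length $N-M-1$. Choose $t\in[\max_lz_l,\max_lz_l+1)$ at distance at least $1/(2k)$ from every set $z_l+\mathbb Z$. Put $o_l=\lfloor t-z_l\rfloor$, and take $i$ from (P2).

Each copy waits less than $1/(2k)$ in total. So at time $t+i$, the progress of copy $l$ lies strictly inside stage $o_l+i$, and that stage is running. Thus $h=B+2$ wide stages run together, which is impossible.

Every interval of length $N-M-1$ therefore contains fewer than $k$ starts of seamless copies. With (P1), this gives
$$U^*\le\frac k{N-M-1}\cdot\frac{(1+1/h)pN}{h-1}\le\Big(1+\frac4h\Big)u .$$
By (3) and the monotonicity of $\theta$, we conclude that $\theta(U^*)\ge\theta(u)-4/h=(y-4)/h$. ∎

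### B.3 Proof of Theorem 1(c)

For an integer $k>\rho$, put $p=\rho/k$ and
$$H(x,r)=\mathbb E\big(x+\mathrm{Bin}(r,p)-B-1\big)^+.$$
As $k\to\infty$, $H(0,k)$ tends to $\mathbb E(\Pi-B-1)^+$. Fix $k$ with $H(0,k)>\varepsilon\rho$.

Workflow $j\in\{1,\dots,n\}$ has runtime 1 and consists of $M_j$ periods. Each period is a wide stage of length $p/M_j$ followed by a narrow stage of length $(1-p)/M_j$. We take
$$M_j=nc_j,\qquad c_j=2n+1+2\sum_{i<j}M_i .$$

Consider an $\varepsilon$-seamless schedule of length $T$. Define three indicators:

- $e_j(t)=1$ if workflow $j$ has started and not finished;
- $r_j(t)=1$ if it is running;
- $x_j(t)=1$ if it is running a wide stage.

Put $X_j=\sum_{i\le j}x_i$ and $K_j=\sum_{i>j}e_i$, and let
$$\Delta_j=H(X_{j-1}+1,K_j)-H(X_{j-1},K_j)\in[0,1].$$
Then $H(X_{j-1},K_{j-1})-H(X_j,K_j)=(pe_j-x_j)\Delta_j$. Feasibility gives $H(X_n,0)=0$. Summing over $j$ yields
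$$H(0,K_0)=\sum_jp(e_j-r_j)\Delta_j+\sum_j(pr_j-x_j)\Delta_j .$$

The first sum integrates to at most $p\sum_jP_j\le p\varepsilon n$. For the second, $\Delta_j$ is a step function of time with at most $c_j$ pieces. On each piece, $pr_j-x_j$ integrates to at most $1/M_j$ in absolute value, because complete periods contribute zero. Therefore
$$\int_0^TH(0,K_0(t))\,dt\le p\varepsilon n+1.$$

The increments of $r\mapsto H(0,r)$ are $p\,\mathbb P(\mathrm{Bin}(r,p)\ge B+1)$. Its linear interpolation $\psi$ is thus convex and nondecreasing, with $\psi(0)=0$. Also $\int_0^TK_0\ge n$.

If $T\le n/k$, Jensen's inequality gives
$$p\varepsilon n+1\ge T\psi(n/T)\ge n\psi(k)/k.$$
This fails for large $n$, since $\psi(k)/k>p\varepsilon$. Hence $T>n/k$.

The batch has area at most $n(p/(B+1)+1/m)$, so its utilization is at most $\rho/(B+1)+k/m$. Letting $m\to\infty$ completes the proof. ∎
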